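# A Transfer Learning Approach to (Secure) Broadcasting under Peak Constraints: The High-SNR Capacity Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity regions of Gaussian multi-antenna broadcast and wiretap channels are known when the input covariance is limited. Under a limit on the input amplitude, as in optical links, they have been open even at high signal-to-noise ratio (SNR). We determine them up to a vanishing gap, for any number of receivers, any channel matrices and general convex peak and average constraints. The approach comes from Bayesian transfer learning, where the regret splits into a prior-free Fisher determinant and a conditional prior on the task-specific parameters. We treat the channel input as the parameter, the eavesdropper's output as source data and the receivers as successive target tasks, and prove that every weighted sum capacity splits in the same way. At amplitude $A$ the gap is $O(A^{-2/3})$ uniformly over the region, and this order is optimal. Without an eavesdropper the formula is a lower bound at every amplitude, and its error is $O(A^{-1}\sqrt{\log A})$.

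**Key Words:** Broadcast channel, Wiretap channel, Peak constraint, Conditional mutual information

## 1 Introduction

A transmitter with several antennas can serve several receivers at once and hide their messages from an eavesdropper. The theory of such systems assumes a limit on average power, under which Gaussian inputs are optimal. Real transmitters are also limited in amplitude: an amplifier saturates, and a light-emitting diode produces a bounded, nonnegative intensity. Gaussian inputs are then inadmissible, and the known capacity formulas no longer apply.

There are three basic setups. In the *broadcast channel*, each of $K$ receivers wants its own message. In the *wiretap channel*, one message must be kept from an eavesdropper. The *multi-receiver wiretap channel* contains both. Under a peak constraint, no closed form is known even for the scalar point-to-point channel (Smith, 1971), so the usual goal is a formula whose error vanishes at high SNR. To our knowledge, no such formula is available for general channel matrices in any of the three setups.

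We obtain one from an idea of Wu, Manton, Aickelin and Zhu (2021). They express the regret of a Bayesian predictor on a target task, given source data, as a conditional mutual information (CMI). Subtracting two expansions of the type of Clarke and Barron (1990), they approximate it by

$$\frac12\log\frac{\det J_{\rm both}}{\det J_{\rm source}}-\frac r2\log(2\pi e)+\log\frac1{\omega(\theta_t\mid\theta_s)}. \tag{1}$$

Here $J$ denotes Fisher information, $r$ is the number of target-specific parameters and $\omega$ is the prior. The prior on the shared parameters cancels. In a channel, the prior is the input law, which is all that a peak constraint restricts. This suggests that the constraint should affect each receiver only through the input directions that are new to it. We prove that this is so, once the eavesdropper is placed first and the receivers are sorted by priority.

### 1.1 Related Work

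#### Covariance Constraints

Weingarten, Steinberg and Shamai (2006) found the broadcast capacity region by enhancing the channel to a degraded one and using the entropy power argument of Bergmans (1974). The wiretap channel was solved by Khisti and Wornell (2010) and Oggier and Hassibi (2011), and the multi-receiver version by Ekrem and Ulukus (2011). Lee and Jindal (2007) computed high-SNR offsets through the uplink–downlink duality of Vishwanath, Jindal and Goldsmith (2003). Our converse borrows enhancement, uplink variables and worst-case noise correlation (Sato, 1978) from this literature. It differs in keeping the entropies of the actual input, which those converses replace by Gaussian entropies.

#### Peak Constraints

For one receiver, the high-SNR capacity is known for scalar channels (Lapidoth, Moser and Wigger, 2009) and multi-antenna channels (Li et al., 2020; Chen et al., 2021). For scalar broadcast channels, which are degraded, Chaaban, Rezki and Alouini (2016) gave bounds and Yang, Li and Wang (2023) found the high-SNR region. Optimal wiretap inputs have been studied for scalar and isotropic channels (Ozel, Ekrem and Ulukus, 2015; Favano, Barletta and Dytso, 2022). For multi-antenna optical wiretap channels, Mostafa and Lampe (2015) and Yang et al. (2026) give achievable rates. We know of no matching converse for general matrices.

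#### Coding Schemes

We use Marton (1979) coding, analysed by the binning method of Yassaee, Aref and Gohari (2014). Our auxiliary variables are noisy copies of the received signals, as in Lim, Kim and Kim (2017). Their noises are independent, which leaves a constant gap to capacity. We close the gap by correlating the noises.

### 1.2 Contributions

- We determine the high-SNR capacity region in all three setups (Theorem 3 and Corollary 1), and show that the order of the error is optimal (Proposition 1).
- The result follows from bounds that hold at every amplitude (Theorem 2). The main step is a system of matrix equations whose solution supplies both the code and the enhanced channel (Lemmas 1 and 2).
- We evaluate the constants. This gives a closed form for the wiretap channel and a concave program for the broadcast channel. The broadcast result extends to nonconvex constraints such as constant envelope (Propositions 2–4).

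Section 2 sets up the model and Section 3 states the results. Section 4 describes the signal design and works through examples. Section 5 concludes, and Section 6 contains the proofs.

## 2 Problem Formulation

Logarithms are natural, $h$ is differential entropy, $\mathrm H$ is discrete entropy and $x^+=\max(x,0)$. For a positive semidefinite matrix $G$, we write $G^\dagger$ for its pseudoinverse, $|G|$ for the product of its nonzero eigenvalues and $\det_VG$ for the determinant of its compression to a subspace $V$. Entropies of vectors in a subspace refer to Lebesgue measure on that subspace, and equal $-\infty$ if there is no density. In dimension zero, determinants are $1$ and entropies are $0$.

#### Channel and Codes

The input is $X\in\mathbb R^d$ and the outputs are

$$Y_k=H_kX+Z_k,\qquad Z_k\sim\mathcal N(0,\mathbf I_{m_k}),\qquad k=0,1,\dots,K,$$

with independent noises. Index $0$ is the eavesdropper, and $m_0=0$ means that there is none. Each $H_k$ has full row rank. This loses no generality, since outputs can be rotated and pure noise discarded.

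A possibly randomized encoder maps independent uniform messages $M=(M_1,\dots,M_K)$ to a word $x^n$. For a given set $\mathcal K$ and finitely many cost functions $g_l$, every word must satisfy

$$x_i/A\in\mathcal K\ \text{ for all }i,\qquad \sum_{i=1}^n g_l(x_i/A)\le0\ \text{ for all }l.$$

A rate vector is achievable if each receiver $k\ge1$ decodes $M_k$ with vanishing error probability and $I(M;Y_0^n)=o(n)$. The capacity region $\mathcal C_A$ is the closure of the set of achievable vectors. It is convex, and it is determined by

$$C_A(\mu)=\max_{R\in\mathcal C_A}\sum_k\mu_kR_k,\qquad\mu\ge0 .$$

We write $\Theta\in\mathcal P$ if $\Theta$ is an integrable random vector in $\mathcal K$ with $\mathbb Eg_l(\Theta)\le0$ for all $l$.

**Assumption 1 (Convex Constraints).** The set $\mathcal K$ is closed and convex, each $g_l:\mathbb R^d\to\mathbb R$ is convex, and $\sup_{\Theta\in\mathcal P}\mathbb E\|\Theta\|<\infty$. Moreover, $\mathcal K$ contains a closed ball with centre $\theta_0$ and radius $\rho>0$ such that each $g_l$ is either negative on the ball, or affine with $g_l(\theta_0)\le0$.

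This assumption is in force unless stated otherwise. It covers optical intensity constraints (peak, average or both, including prescribed mean intensities) and per-antenna peak power limits on real or complex inputs.

#### Shared and New Directions

Given $\mu\ne0$, delete the receivers of weight zero, which does not change $C_A(\mu)$. Relabel the others so that $\mu_1\ge\dots\ge\mu_K>0$. Put $\mu_{K+1}=0$ and $\lambda_k=\mu_k-\mu_{k+1}$.

Let $V_k$ be the span of the rows of $H_0,\dots,H_k$, with dimension $d_k$ and orthogonal projection $P_k$. The directions new to receiver $k$ form the space $W_k=V_k\cap V_{k-1}^\perp$, with dimension $r_k$ and projection $\Pi_k$. Define

$$D=\sum_{k=1}^K\mu_kr_k,\qquad \Psi(X)=\sum_{k=1}^K\mu_k\,h(\Pi_kX\mid P_{k-1}X),\qquad \Phi=\sup_{\Theta\in\mathcal P}\Psi(\Theta).$$

Assumption 1 makes $\Phi$ finite. The functional $\Psi$ is the weighted and averaged form of the last term in (1).

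## 3 Main Results

### 3.1 Bounds in Terms of Conditional Mutual Information

We first build a sequence of learning tasks with parameter $X$. Let $\nu=(\nu_1,\dots,\nu_K)\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, be independent of the input and the channel noises. The source data and the target data are

$$U_0=Y_0,\qquad U_k=H_kX+\nu_k\quad(k\ge1).$$

Write $U_{<k}=(U_0,\dots,U_{k-1})$. Let $\Sigma_{kk}$ and $\Sigma_{[k]}$ be the covariances of $\nu_k$ and $(\nu_1,\dots,\nu_k)$, and let $H_{[k]}$ stack $H_1,\dots,H_k$. Put

$$J_k=H_0^TH_0+H_{[k]}^T\Sigma_{[k]}^{-1}H_{[k]},\qquad \beta_k=\frac12\log\frac{|\mathbf I+\Sigma_{kk}|\,|\Sigma_{[k-1]}|}{|\Sigma_{[k]}|},$$

with $J_0=H_0^TH_0$. The matrix $J_k$ is the Fisher information of $(U_0,\dots,U_k)$, and its range is $V_k$.

**Theorem 1 (Achievable Rates).** *If $X/A\in\mathcal P$ and $\Sigma\succ0$, then $\mathcal C_A$ contains the vector with entries*

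$$\big[I(X;U_k\mid U_{<k})-\beta_k\big]^+ .$$

The CMI here is the average regret of the Bayes predictor on task $k$, given the earlier tasks. The penalty $\beta_k$ does not depend on the input law. In view of (1), we define

$$\Gamma(\Sigma)=\sum_{k=1}^K\mu_k\Big(\frac12\log\frac{|J_k|}{|J_{k-1}|}-\beta_k\Big)=\frac12\sum_{k=1}^K\lambda_k\log\frac{|J_k|\,|\Sigma_{[k]}|}{|J_0|\prod_{j=1}^k|\mathbf I+\Sigma_{jj}|}, \tag{2}$$

and $\Gamma=\sup_{\Sigma\succ0}\Gamma(\Sigma)$. This constant depends only on the weights and the channel matrices.

**Theorem 2 (Bounds at Every Amplitude).** *The constant $\Gamma$ is finite. There is a $\kappa$, depending only on the channel matrices, such that for all $A>0$ and all $\mu$,*

$$\sup_{X/A\in\mathcal P}\big\{\Psi(X)-\mu_1I(Z_0;Y_0)\big\}\ \le\ C_A(\mu)-\Gamma+\frac D2\log(2\pi e)\ \le\ \sup_{X/A\in\mathcal P}\Psi(X+\kappa N),$$

*where $N\sim\mathcal N(0,\mathbf I_d)$ is independent of $X$. The bounds also hold for any nonempty compact $\mathcal K$ when there are no cost functions.*

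### 3.2 Asymptotic Capacity Region

As the amplitude grows, the two bounds meet at

$$\hat C_A(\mu)=D\log\frac{A}{\sqrt{2\pi e}}+\Phi+\Gamma .$$

**Theorem 3 (Weighted Sum Capacity).** *There is a constant $c$, depending only on the channel matrices and the constraints, such that for all $A\ge2$ and all $\mu$,*

$$-c\,\mu_1A^{-2/3}\ \le\ C_A(\mu)-\hat C_A(\mu)\ \le\ c\,\mu_1\frac{\sqrt{\log A}}{A}.$$

*If there is no eavesdropper, the left side can be replaced by $0$, for every $A>0$.*

Because $c$ does not depend on $\mu$, the theorem describes the whole region.

**Corollary 1 (Vanishing Gap).** *Let $\eta=cA^{-2/3}$, and let $\hat{\mathcal C}_A$ be the set of $R\ge0$ such that $\sum_k\mu_kR_k\le\hat C_A(\mu)+\eta\max_k\mu_k$ for all nonzero $\mu\ge0$. Then $\mathcal C_A\subseteq\hat{\mathcal C}_A$. Conversely, if $R\in\hat{\mathcal C}_A$, then $((R_k-2\eta)^+)_k\in\mathcal C_A$.*

**Remark 1.** The constraints enter only through $\Phi$. Signals sent along shared directions can earn a positive rate, but that rate is part of $\Gamma$ and is the same under every constraint. This is the counterpart of the cancellation in (1).

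**Proposition 1 (Optimal Error Order).** *Let $K=1$, $\mu_1=1$, $H_0=(1,0)$, $H_1=\operatorname{diag}(2,1)$ and $\mathcal K=\{x:|x_1|+|x_2|\le1\}$, with no cost functions. Then $C_A\le\hat C_A-c'A^{-2/3}$ for some $c'>0$ and all large $A$.*

### 3.3 Evaluating the Constants

Under a pure peak constraint, the best conditional priors are explicit. Let $f_K$ be the indicator of $P_K\mathcal K$, and for $v\in V_{k-1}$ set

$$f_{k-1}(v)=\Big(\int_{W_k}f_k(v+w)^{1/\mu_k}\,dw\Big)^{\mu_k},$$

with $f_{k-1}=f_k$ if $r_k=0$.

**Proposition 2 (Prior Term).** *If $\mathcal K$ is compact, convex or not, and there are no cost functions, then $\Phi=\sup_{v\in V_0}\log f_0(v)$.*

**Proposition 3 (Prior-free Term).**

*(a) If there is no eavesdropper, then*

$$\Gamma=\frac12\sup_{Q_k\succ0,\ \sum_k\operatorname{tr}Q_k\le D}\ \sum_{k=1}^K\lambda_k\log\Big|\sum_{j=1}^kH_j^TQ_jH_j\Big|-\frac12\sum_{k=1}^Kr_k\mu_k\log\mu_k .$$

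*(b) If $K=1$ and $\mu_1=1$, then*

$$\Gamma=\frac12\log\det\nolimits_{W_1}(H_1^TH_1)+\frac12\sum_i(\log\gamma_i)^+,$$

*where the $\gamma_i$ are the eigenvalues of the compression of $H_1J_0^\dagger H_1^T$ to $(H_1W_1)^\perp$.*

**Remark 2.** For a convex body $\mathcal K$ and no cost functions, the secrecy capacity of the wiretap channel is therefore

$$r_1\log\frac A{\sqrt{2\pi e}}+\log\sup_z\operatorname{vol}_{r_1}\{H_1x:x\in\mathcal K,\ H_0x=z\}+\frac12\sum_i(\log\gamma_i)^++O(A^{-2/3}).$$

The volume is that of the largest set of received signals that look identical to the eavesdropper. The last sum is the one found by Khisti and Wornell (2010) under a power constraint.

**Proposition 4 (Nonconvex Constraints).** *Suppose there is no eavesdropper and there are no cost functions. If $\mathcal K$ is any compact set such that $P_K\mathcal K$ has positive volume in $V_K$, then $C_A(\mu)-\hat C_A(\mu)\to0$ for fixed $\mu$.*

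This applies to constant-envelope precoding (Mohammed and Larsson, 2013), where $\mathcal K$ is a product of circles.

## 4 Algorithm and Examples

### 4.1 Signal Design

The function $\Gamma(\Sigma)$ need not be concave, and its supremum need not be attained. We construct a nearly optimal $\Sigma$ from a different set of variables. Given $m_k\times m_k$ matrices $Q_k\succ0$ for $k\ge0$ and $m_k\times m_0$ matrices $B_k$ for $k\ge1$, put

$$\tilde H_0=H_0,\qquad \tilde H_k=H_k-B_kH_0,\qquad G_k=\sum_{j=0}^k\tilde H_j^TQ_j\tilde H_j,\qquad T_k=\sum_{j=k}^K\lambda_jG_j^\dagger\quad(k\ge1).$$

The range of $G_k$ is $V_k$ for every $k\ge0$.

**Lemma 1 (Design Equations).** *For every $\epsilon>0$ these matrices can be chosen so that, for $k=1,\dots,K$,*

$$\mathbf I+H_0T_1H_0^T=(1+\epsilon)\mu_1Q_0^{-1}, \tag{3}$$

$$\tilde H_kT_kH_0^T=B_k, \tag{4}$$

$$\tilde H_kT_k\tilde H_k^T+B_kB_k^T+\epsilon\mu_kQ_k^{-1}=\mathbf I. \tag{5}$$

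For such a solution, define

$$\Gamma_\epsilon=\frac12\sum_{k=1}^K\lambda_k\log\frac{|G_k|}{|G_0|}-\frac12\sum_{k=1}^Kr_k\mu_k\log\mu_k .$$

> **Algorithm 1: Correlating the Target Noises**
>
> 1. Solve (3)–(5) and put $L_k=Q_k^{1/2}\tilde H_k$.
> 2. Let $E_k$ be the orthogonal projection onto $\{(u_0,\dots,u_K):u_j=0\text{ for }j>k,\ \sum_jL_j^Tu_j=0\}$.
> 3. Draw $(\zeta_0,\dots,\zeta_K)\sim\mathcal N(0,\Omega)$, where $\Omega=\sum_{k=1}^K\lambda_kE_k+\epsilon\operatorname{diag}(\mu_1\mathbf I_{m_0},\mu_1\mathbf I_{m_1},\dots,\mu_K\mathbf I_{m_K})$.
> 4. Output the covariance $\Sigma$ of the vectors $\nu_k=Q_k^{-1/2}\zeta_k+B_kQ_0^{-1/2}\zeta_0$, $k=1,\dots,K$.

**Lemma 2 (Value of the Design).** *The output satisfies $\Sigma\succ0$ and $\Gamma(\Sigma)\ge\Gamma_\epsilon-\epsilon\sum_{k\ge1}\mu_km_k$.*

**Remark 3.** The matrix $E_k$ projects onto the least-squares residuals of the source and the first $k$ targets. In the converse, the same solution defines a chain of enhanced receivers with noise covariances $P_kT_kP_k$. This is why the two bounds agree.

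### 4.2 Two-LED Examples

Let $\mathcal K=[0,1]^2$ and $a=\log(A/\sqrt{2\pi e})$. All values below hold up to $o(1)$.

#### Unequal Weights

For $H_1=(1,1)$, $H_2=(1,0)$ and no eavesdropper, Propositions 2 and 3(a) give

$$C_A(\mu)=(\mu_1+\mu_2)a+\mu_1\log\frac{2\mu_1}{\mu_1+\mu_2}\qquad(\mu_1\ge\mu_2).$$

The maximizing prior has density proportional to $(1-|x_1+x_2-1|)^{\mu_2/\mu_1-1}$, so it changes along the boundary of the region.

#### More Receivers than Antennas

Take three receivers $(1,0)$, $(0,1)$, $(1,1)$ with unit weights. Proposition 3(a) maximizes $q_1q_2+q_1q_3+q_2q_3$ subject to $\sum q_k\le2$, so the sum capacity is $2a+\frac12\log\frac43$. Serving only two receivers gives $2a$, and the cut-set bound is $2a+\frac12\log3$. Neither is tight.

#### An Eavesdropper

Now let $(1,1)$ be the eavesdropper and keep the other two receivers. Then $\Phi=\frac12\log2$. With $s_k^2=\operatorname{Var}\nu_k$, formula (2) gives

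$$\Phi+\Gamma=\frac12\log\sup_\Sigma\frac{1+\operatorname{Var}(\nu_1+\nu_2)}{(1+s_1^2)(1+s_2^2)}=\frac12\log\frac43,$$

because $4(1+s_1^2)(1+s_2^2)-3-3(s_1+s_2)^2=(s_1-s_2)^2+(1-2s_1s_2)^2$. The secrecy sum capacity is $a+\frac12\log\frac43$. With independent $\nu_1,\nu_2$ the ratio is at most $1$, so the correlation is needed.

## 5 Conclusion

The split of the transfer regret into a prior-free determinant and a conditional prior also describes the high-SNR capacity region of Gaussian broadcast and wiretap channels under peak constraints. Our results concern fixed, known channel matrices and private messages, and at finite amplitude they are bounds. Common messages, several eavesdroppers and signal-dependent noise are not covered.

## 6 Proofs

The proofs do not rely on the approximation (1). We use four elementary facts.

- **(P1)** $\Psi(sX+x)=\Psi(X)+D\log s$ for $s>0$ and constant $x$.
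- **(P2)** Adding an independent vector to $X$ does not decrease any term $h(\Pi_kX\mid P_{k-1}X)$. To see this, condition on the added vector.
- **(P3)** For a discrete variable $\tau$, we have $\Psi(X)\le\sum_l\mathbb P(\tau=l)\Psi(X\mid\tau=l)+\mu_1\mathrm H(\tau)$. This holds because $\sum_kI(\tau;\Pi_kX\mid P_{k-1}X)\le\mathrm H(\tau)$.
- **(P4)** If $\Theta\in\mathcal P$, $\mathbb E\xi=0$, $\|\xi\|\le\rho$ and $0\le t\le1$, then $(1-t)\Theta+t(\theta_0+\xi)\in\mathcal P$. This follows from Assumption 1.

We also use the entropy power inequality in Lieb's form (Dembo, Cover and Thomas, 1991). For independent $S,S'\in\mathbb R^p$ with finite entropies and $0<\alpha<1$,

$$h(S+S')\ge\alpha h(S)+(1-\alpha)h(S')-\frac p2\big[\alpha\log\alpha+(1-\alpha)\log(1-\alpha)\big]. \tag{6}$$

### 6.1 Proof of Theorem 1

We have $h(U_k\mid Y_k)\le h(\nu_k-Z_k)$ and $h(U_k\mid U_{<k})=I(X;U_k\mid U_{<k})+h(\nu_k\mid\nu_1,\dots,\nu_{k-1})$. All these quantities are finite, so

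$$I(U_k;Y_k)-I(U_k;U_{<k})\ge I(X;U_k\mid U_{<k})-\beta_k .$$

Receivers for which the right side is not positive get no message. For each other receiver, take a positive $R_k$ below the right side. A fine enough finite quantization $\bar U_k$ of $U_k$ then admits an $R_k'$ with

$$\mathrm H(\bar U_k\mid Y_k)<R_k'<\mathrm H(\bar U_k\mid U_{<k})-R_k .$$

We use two standard facts about i.i.d. pairs $(S_i,O_i)$, where $S_i$ is finite-valued and $S^n$ is binned uniformly at random (see Yassaee et al., 2014). If the bin rate exceeds $\mathrm H(S\mid O)$, then $S^n$ can be recovered from its bin and $O^n$ with vanishing expected error. If the rate is below $\mathrm H(S\mid O)$, then the bin is asymptotically uniform and independent of $O^n$ in expected total variation. The alphabet of $O$ is arbitrary, since both proofs use only the law of large numbers for $-\log p(S_i\mid O_i)$.

Take $n$ i.i.d. copies of all variables, and bin $\bar U_k^n$ into a pair $(M_k,M_k')$ at rates $(R_k,R_k')$. Receiver $k$ can recover $M_k$ from $(M_k',Y_k^n)$. Each pair is nearly uniform and independent of $U_{<k}^n$. By the triangle inequality, $(M,M')$ is nearly uniform and independent of $Y_0^n$.

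Put $\Theta_i=X_i/A$. For some positive $\delta_n\to0$, with probability tending to one,

$$\Big\|\frac1n\sum_i\Theta_i-\mathbb E\Theta_1\Big\|\le\delta_n,\qquad\frac1n\sum_ig_l(\Theta_i)\le\delta_n\ \text{ for all }l. \tag{7}$$

Now make $(M,M')$ exactly uniform, and let the encoder draw $X^n$ from its conditional law given $(M,M')$. This is a valid use of the channel, since $(M,M')$, $X^n$ and the outputs form a Markov chain. The joint law changes by $o(1)$ in total variation. By averaging, some binning and some value of $M'$ make three quantities vanish together: the decoding errors, the probability that (7) fails, and the distance of $(M,Y_0^n)$ from a product law.

It remains to meet the cost constraints exactly, if there are any. Let $n'=\lceil n\sqrt{\delta_n}\rceil$. When (7) fails, send $A\theta_0$ in all $n+n'$ positions. Otherwise append $n'$ copies of

$$A\Big(\theta_0+\frac1{n'}\sum_i(\mathbb E\Theta_1-\Theta_i)\Big).$$

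For large $n$, the point in parentheses lies in the ball of Assumption 1. An affine cost then totals $n\mathbb Eg_l(\Theta_1)+n'g_l(\theta_0)\le0$. Any other cost totals at most $n\delta_n-c_1n'\le0$, for some $c_1>0$.

Vanishing total variation gives $I(M;Y_0^n)=o(n)$. The $n'=o(n)$ extra symbols are bounded, so they add $o(n)$ leakage. Taking the closure completes the proof. ∎

### 6.2 Proof of Lemma 1

Consider

$$F=\sum_{k=1}^K\lambda_k\log|G_k|+\operatorname{tr}Q_0-(1+\epsilon)\mu_1\log|Q_0|+\sum_{k=1}^K\Big[\epsilon\mu_k\log|Q_k|-\operatorname{tr}Q_k(\mathbf I-B_kB_k^T)\Big].$$

Fix $(Q_0,B)$ in the open set $\mathcal O=\{Q_0\succ0,\ B_kB_k^T\prec\mathbf I\text{ for all }k\}$. As a function of $(Q_1,\dots,Q_K)$, $F$ has a negative definite Hessian. It tends to $-\infty$ when an eigenvalue of some $Q_k$ tends to $0$ or $\infty$. So it has a unique maximizer, which is smooth in $(Q_0,B)$ by the implicit function theorem. Call the maximum $F^*(Q_0,B)$.

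To bound $F^*$ from below, take $Q_k=(\mathbf I-B_kB_k^T)^{-1}\succeq\mathbf I$ for $k\ge1$. On $V'=V_k\cap V_0^\perp$ we have $H_0=0$ and $\tilde H_j=H_j$. The Schur complement of the $V'$ block of $G_k$ dominates $G_0$. Hence

$$|G_k|\ge|G_0|\det\nolimits_{V'}\Big(\sum_{j=1}^kH_j^TH_j\Big),\qquad |G_0|=|Q_0|\,|J_0|,$$

and the determinant on $V'$ is a positive constant. Since $\sum_k\lambda_k=\mu_1$,

$$F^*(Q_0,B)\ge\text{const}+\operatorname{tr}Q_0-\epsilon\mu_1\log|Q_0|-\epsilon\sum_k\mu_k\log|\mathbf I-B_kB_k^T| .$$

The right side has compact sublevel sets in $\mathcal O$, so $F^*$ attains its minimum. At the minimizer, paired with its maximizer, every partial derivative of $F$ vanishes. The derivatives in $Q_0$ and $Q_k$ give (3) and (5). The derivative in $B_k$ is $2Q_k(B_k-\tilde H_kT_kH_0^T)$, which gives (4). If $m_0=0$, only the maximization is needed. ∎

### 6.3 Proof of Lemma 2

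The $(i,j)$ block of $E_k$ is $\delta_{ij}\mathbf I-L_iG_k^\dagger L_j^T$ for $i,j\le k$, and zero otherwise. Equations (3)–(5) therefore give, for $k\ge1$,

$$\Omega_{00}=(1+\epsilon)\mu_1\mathbf I-L_0T_1L_0^T=Q_0,\qquad \Omega_{k0}=-L_kT_kL_0^T=-Q_k^{1/2}B_kQ_0^{1/2},$$

$$Q_k^{-1/2}\Omega_{kk}Q_k^{-1/2}=(1+\epsilon)\mu_kQ_k^{-1}-\tilde H_kT_k\tilde H_k^T=(1+2\epsilon)\mu_kQ_k^{-1}-\mathbf I+B_kB_k^T .$$

So $Q_0^{-1/2}\zeta_0$ is standard Gaussian and independent of $\nu$, and we may identify it with $Z_0$. Since $\Omega\succ0$, also $\Sigma\succ0$. From $Q_k^{-1/2}\zeta_k=\nu_k-B_kZ_0$ we get

$$\mathbf I+\Sigma_{kk}=(1+2\epsilon)\mu_kQ_k^{-1}. \tag{8}$$

Let $L$ stack $L_0,\dots,L_k$, and let $\Omega'$ be the covariance of $(\zeta_0,\dots,\zeta_k)$. We have $Q_0^{1/2}U_0=L_0X+\zeta_0$ and $Q_j^{1/2}(U_j-B_jU_0)=L_jX+\zeta_j$. This change of data is block triangular and invertible, so

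$$J_k=L^T\Omega'^{-1}L,\qquad|\Omega'|=|\Sigma_{[k]}|\prod_{j=0}^k|Q_j| .$$

Let $\mathcal R$ be the range of $L$. Then $|J_k|=|G_k|\det_{\mathcal R}(\Omega'^{-1})$, and the Schur complement formula gives $|\Omega'|\det_{\mathcal R}(\Omega'^{-1})=\det_{\mathcal R^\perp}\Omega'$.

The space $\mathcal R^\perp$ is the range of $E_k$. The projections are nested, $0=E_0\preceq E_1\preceq\dots\preceq E_K$, and $E_j-E_{j-1}$ has rank $m_j-r_j$. Moreover,

$$E_k\Omega E_k\succeq\sum_{i=1}^K\lambda_iE_{\min(i,k)}=\sum_{j=1}^k\mu_j(E_j-E_{j-1}).$$

Thus $|J_k|\,|\Omega'|\ge|G_k|\prod_{j=1}^k\mu_j^{m_j-r_j}$. With (8) and $|G_0|=|Q_0||J_0|$, this yields

$$\frac{|J_k|\,|\Sigma_{[k]}|}{|J_0|\prod_{j=1}^k|\mathbf I+\Sigma_{jj}|}\ge\frac{|G_k|}{|G_0|}\prod_{j=1}^k\mu_j^{-r_j}(1+2\epsilon)^{-m_j}.$$

Substituting in (2) proves the lemma. ∎

### 6.4 Proof of Theorem 2

**Lower bound.** We may assume that $\Psi(X)$ and $I(Z_0;Y_0)=h(Y_0)-h(H_0X)$ are finite. The weighted least-squares estimate of $P_kX$ from $U_0,\dots,U_k$ has error $\mathcal N(0,J_k^\dagger)$. Hence

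$$I(X;U_0,\dots,U_k)\ge h(P_kX)+\frac12\log|J_k|-\frac{d_k}2\log(2\pi e).$$

For $k=0$, the left side exceeds the right by exactly $I(Z_0;Y_0)$. By Theorem 1 and the chain rule,

$$C_A(\mu)\ge\sum_{k=1}^K\lambda_k\big[I(X;U_0,\dots,U_k)-I(X;U_0)\big]-\sum_{k=1}^K\mu_k\beta_k\ge\Psi(X)+\Gamma(\Sigma)-\frac D2\log(2\pi e)-\mu_1I(Z_0;Y_0).$$

Take the supremum over $\Sigma$. Since $C_A(\mu)<\infty$, an input uniform on a ball shows that $\Gamma<\infty$.

**Upper bound.** Fix a solution of (3)–(5) and a sequence of codes achieving $R$. The empirical law of each word, scaled by $1/A$, lies in $\mathcal P$. So the words of a given length are bounded, and all entropies below are finite. Let $\bar X$ be the input at a uniformly random time. Then $\bar X/A\in\mathcal P$.

*Step 1: Enhanced receivers.* At each time, draw $N_k\sim\mathcal N(0,\lambda_kG_k^\dagger)$ independently of each other and of everything else. Set

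$$\tilde N_k=P_k\sum_{j\ge k}N_j,\qquad\tilde Y_k=P_kX+\tilde N_k .$$

Then $\tilde Y_k=P_k\tilde Y_{k+1}+N_k$ for $k<K$. The noise $\tilde N_k$ is nondegenerate on $V_k$ because $\lambda_K>0$. Also,

$$\tilde H_k\tilde Y_k+B_kY_0=H_kX+(\tilde H_k\tilde N_k+B_kZ_0).$$

By (5), the noise in parentheses has covariance at most $\mathbf I$. So the channel to receiver $k$ can be simulated from $(\tilde Y_k,Y_0)$.

Put $O_k=(Y_0^n,M_1,\dots,M_k)$, $a_k=h(P_{k-1}\tilde Y_k^n\mid O_{k-1})$ and $a_{K+1}=0$. Secrecy and Fano's inequality give $nR_k\le I(M_k;\tilde Y_k^n\mid O_{k-1})+o(n)$, and hence

$$nR_k\le a_k+h(\Pi_k\tilde Y_k^n\mid P_{k-1}\tilde Y_k^n,Y_0^n)-h(\tilde Y_k^n\mid O_k)+o(n). \tag{9}$$

*Step 2: Shared directions.* Let $\varphi(x)=x\log(2\pi ex)$, with $\varphi(0)=0$. Apply (6) given $O_k$, with $S=P_k\tilde Y_{k+1}^n$, $S'=N_k^n$ and $\alpha=\mu_{k+1}/\mu_k$. Since $h(N_k)=\frac{d_k}2\log(2\pi e\lambda_k)-\frac12\log|G_k|$, we obtain

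$$\mu_kh(\tilde Y_k^n\mid O_k)\ge\mu_{k+1}a_{k+1}+\frac n2\Big[d_k\big(\varphi(\mu_k)-\varphi(\mu_{k+1})\big)-\lambda_k\log|G_k|\Big]. \tag{10}$$

The two degenerate cases also satisfy (10). If $\lambda_k=0$, it is an identity. If $k=K$, it says that $h(\tilde Y_K^n\mid O_K)\ge h(N_K^n)$.

The vector $H_0\tilde Y_1-Y_0$ is Gaussian with the covariance in (3). The map $H_0$ scales volumes on $V_0$ by $|J_0|^{1/2}$. Therefore

$$\mu_1a_1\le\frac n2\Big[d_0\varphi(\mu_1)-\mu_1\log|G_0|+\epsilon\mu_1m_0\Big]. \tag{11}$$

*Step 3: New directions.* The vector $\iota=Y_0-H_0\tilde Y_k=Z_0-H_0\tilde N_k$ is a function of $(P_{k-1}\tilde Y_k,Y_0)$. Put $\hat N_k=\tilde N_k-\mathbb E[\tilde N_k\mid\iota]$, which is Gaussian and independent of the input.

Then $H_j\hat N_k$ is the error of the best estimate of $H_j\tilde N_k$ from $\iota$. For $1\le j\le k$, the estimate $-B_j\iota$ has error $\tilde H_j\tilde N_k+B_jZ_0$. Its covariance is at most $\mathbf I$, by (5) and $T_k\preceq T_j$. For $j=0$, the estimate $-\iota$ has error $Z_0$. So $\mathbb E\|H_j\hat N_k\|^2\le m_j$ for all $j\le k$.

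Let $s_{\min}$ be the smallest nonzero eigenvalue of any sum $\sum_jH_j^TH_j$ over a subset of the original terminals. Let $m$ be their total number of outputs, and put $\kappa^2=m/s_{\min}$. Since $\hat N_k\in V_k$, we get $\operatorname{Cov}\hat N_k\preceq\kappa^2P_k$, whatever $\mu$ and $\epsilon$ are.

Subtract $\mathbb E[\tilde N_k\mid\iota]$ from $\tilde Y_k$ at each time, and use the chain rule and the fact that conditioning reduces entropy. With (P2), this gives

$$\frac1nh(\Pi_k\tilde Y_k^n\mid P_{k-1}\tilde Y_k^n,Y_0^n)\le h\big(\Pi_k(\bar X+\hat N_k)\mid P_{k-1}(\bar X+\hat N_k)\big)\le h\big(\Pi_k(\bar X+\kappa N)\mid P_{k-1}(\bar X+\kappa N)\big). \tag{12}$$

*Step 4: Summation.* Multiply (9) by $\mu_k$, sum over $k$ and insert (10)–(12). The terms $a_2,\dots,a_K$ cancel, and

$$\sum_{k=1}^Kd_k\big(\varphi(\mu_k)-\varphi(\mu_{k+1})\big)=d_0\varphi(\mu_1)+\sum_{k=1}^Kr_k\varphi(\mu_k).$$

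Letting $n\to\infty$ gives

$$C_A(\mu)\le\sup_{X/A\in\mathcal P}\Psi(X+\kappa N)+\Gamma_\epsilon-\frac D2\log(2\pi e)+\frac{\epsilon\mu_1m_0}2 . \tag{13}$$

By Lemma 2, $\Gamma_\epsilon\le\Gamma+\epsilon\sum_k\mu_km_k$. Let $\epsilon\to0$.

Convexity was used only to meet the cost constraints in Theorem 1. This proves the last assertion of the theorem. ∎

### 6.5 Proof of Theorem 3

Note that $D\le d\mu_1$. No implied constant below depends on $\mu$ or on $\Theta\in\mathcal P$.

**Upper bound.** Let $b=\sqrt{8\log A}$ and $\tau=\lceil\|N\|/b\rceil$. Since $\mathbb Ee^{\|N\|^2/4}=2^{d/2}$, we have $\mathbb P(\tau>l)\le2^{d/2}A^{-2l^2}$. Hence $\mathbb E[\tau-1]=O(A^{-2})$. The geometric law maximizes entropy for a given mean, so $\mathrm H(\tau)=O(A^{-2}\log A)$.

Given $\tau=l$, the vector $\kappa N/A$ is symmetric and has norm at most $\rho t_l$, where $t_l=\kappa bl/(\rho A)$. By (P4), the conditional law of $(\Theta+\kappa N/A+t_l\theta_0)/(1+t_l)$ lies in $\mathcal P$. By (P1) and (P3),

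$$\Psi(A\Theta+\kappa N)\le D\log A+\Phi+D\,\mathbb Et_\tau+\mu_1\mathrm H(\tau)=D\log A+\Phi+O\Big(\mu_1\frac{\sqrt{\log A}}A\Big). \tag{14}$$

Now apply Theorem 2.

**Lower bound.** If there is no eavesdropper, take $X=A\Theta$ in Theorem 2.

Otherwise, choose $\xi\in V_0$, independent of $\Theta$, such that the coordinates of $H_0\xi$ are independent with density $s^{-1}\cos^2(\pi x/2s)$ on $[-s,s]$. Fix $s$ small enough that $\|\xi\|\le\rho$. This density has Fisher information $\pi^2/s^2$. Put $t=A^{-2/3}$ and

$$X=A\big((1-t)\Theta+t(\theta_0+\xi)\big).$$

By (P4), $X/A\in\mathcal P$. By (P1) and (P2), $\Psi(X)\ge D\log(A(1-t))+\Psi(\Theta)$. By data processing,

$$I(Z_0;Y_0)\le h(AtH_0\xi+Z_0)-h(AtH_0\xi)\le\frac{m_0\pi^2}{2(sAt)^2}=O(A^{-2/3}).$$

The second inequality is de Bruijn's identity, together with the fact that convolution does not increase Fisher information. Apply Theorem 2 and take the supremum over $\Theta$. ∎

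### 6.6 Proof of Corollary 1

Since $\log A\le A^{2/3}$, Theorem 3 gives $|C_A(\mu)-\hat C_A(\mu)|\le\eta\max_k\mu_k$. This proves the inclusion.

Let $R\in\hat{\mathcal C}_A$ and $R_k'=(R_k-2\eta)^+$. Given $\mu\ge0$, obtain $\mu'$ by setting $\mu_k$ to zero wherever $R_k'=0$. Then

$$\mu\cdot R'=\mu'\cdot R-2\eta\sum_k\mu_k'\le C_A(\mu')\le C_A(\mu).$$

The set $\mathcal C_A$ is closed, convex and preserved by lowering rates. Hence it contains $R'$. ∎

### 6.7 Proof of Proposition 1

Propositions 2 and 3(b), proved below, give $\hat C_A=\log(4A/\sqrt{2\pi e})$. The channel is degraded, so $C_A\le\sup_X[I(X;Y_1)-I(X;Y_0)]$ (Wyner, 1975). Write $Y_1=(2S,S')$, where $S=X_1+Z'/2$ and $S'=X_2+Z''$ with $Z',Z''$ standard Gaussian. Then

$$I(X;Y_1)-I(X;Y_0)=\hat C_A+\big[h(S'\mid S)-\log(2A)\big]-\big[h(Y_0)-h(S)\big].$$

Let $u=\mathbb E|S|$, so that $u\ge\mathbb E|Z'|/2$ and $h(S)\le\log(2eu)$. In law, $Y_0$ is $S$ plus independent $\mathcal N(0,3/4)$ noise. The entropy power inequality gives, for an absolute constant $c_2>0$,

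$$h(Y_0)-h(S)\ge\frac12\log\Big(1+\frac{3\pi}{8eu^2}\Big)\ge\frac{c_2}{u^2}.$$

Next, $|S'|\le A-|S|+|Z'|+|Z''|$. Put $w=(A-|S|)^++\log A$, so that $\mathbb Ew\le A-u+1+\log A$. Bound $h(S'\mid S)$ by the cross entropy with the density $e^{-(|y|-w)^+}/(2w+2)$:

$$h(S'\mid S)\le\mathbb E\log(2w+2)+\mathbb E(|Z'|+|Z''|-\log A)^+\le\log(2A)-\frac uA+O\Big(\frac{\log A}A\Big).$$

Finally, $\min_{u>0}(u/A+c_2/u^2)$ is a positive multiple of $A^{-2/3}$. ∎

### 6.8 Proof of Proposition 2

Where $f_{k-1}(v)>0$, the function $\omega_k(w\mid v)=(f_k(v+w)/f_{k-1}(v))^{1/\mu_k}$ is a density on $W_k$. Gibbs' inequality gives

$$\mu_kh(\Pi_k\Theta\mid P_{k-1}\Theta)+\mathbb E\log f_k(P_k\Theta)\le\mathbb E\log f_{k-1}(P_{k-1}\Theta),$$

with equality if $\omega_k$ is the conditional density. All terms are bounded above, and $f_K(P_K\Theta)=1$. Applying the inequality for $k=K,\dots,1$ gives $\Psi(\Theta)\le\mathbb E\log f_0(P_0\Theta)$.

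Conversely, fix $P_0\Theta=v$ with $f_0(v)>0$, and draw the remaining components from $\omega_1,\dots,\omega_K$. The result lies in $P_K\mathcal K$, and it lifts measurably to $\mathcal K$ by compactness. It attains $\log f_0(v)$. ∎

### 6.9 Proof of Proposition 3

**(a)** Compare (13) and (14) with the lower bound of Theorem 3, and let $A\to\infty$. As $m_0=0$, this gives $\Gamma\le\Gamma_\epsilon$. With Lemma 2, we get $\Gamma_\epsilon\to\Gamma$ as $\epsilon\to0$.

Let $\ell(Q)=\sum_k\lambda_k\log|G_k|$, and let $\ell^*$ be its supremum under the trace constraint. At a solution $Q$ of (5), the gradient of $\ell$ in $Q_k$ is $H_kT_kH_k^T\preceq\mathbf I$, and $\sum_k\operatorname{tr}(Q_kH_kT_kH_k^T)=\sum_k\lambda_kd_k=D$. By concavity, $\ell^*\le\ell(Q)$.

Equation (5) also gives $\sum_k\operatorname{tr}Q_k=D+\epsilon\sum_k\mu_km_k$. Rescaling $Q$ to total trace $D$ shows that $\ell(Q)\le\ell^*+\epsilon\sum_k\mu_km_k$. So $\ell(Q)\to\ell^*$, which proves (a).

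**(b)** Let $\mathcal U=(H_1W_1)^\perp$. For $s>0$, the matrix determinant lemma gives

$$\frac{|\Sigma|\,|J_1+s\Pi_1|}{|J_0|}=s^{r_1}\big|\Sigma+H_1J_0^\dagger H_1^T+s^{-1}H_1\Pi_1H_1^T\big| .$$

Letting $s\to0$, we obtain

$$e^{2\Gamma(\Sigma)}=\det\nolimits_{W_1}(H_1^TH_1)\,\frac{\det_{\mathcal U}(\Sigma+H_1J_0^\dagger H_1^T)}{|\mathbf I+\Sigma|}.$$

Let $\Sigma'$ and $\Delta$ be the compressions of $\Sigma$ and $H_1J_0^\dagger H_1^T$ to $\mathcal U$, and let $\Delta'$ be the positive part of $\Delta-\mathbf I$. Since $|\mathbf I+\Sigma|\ge|\mathbf I+\Sigma'|$, the last ratio is at most

$$\frac{|\mathbf I+\Sigma'+\Delta'|}{|\mathbf I+\Sigma'|}\le|\mathbf I+\Delta'|=\prod_i\max(1,\gamma_i).$$

To approach this value, take $\Sigma$ diagonal in an orthonormal basis that extends an eigenbasis of $\Delta$. Send its entries to $\infty$ where $\gamma_i<1$, and to $0$ elsewhere. ∎

### 6.10 Proof of Proposition 4

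Theorem 2 gives $C_A(\mu)\ge\hat C_A(\mu)$. Let $\Phi(t)$ be the value of $\Phi$ for the closed $t$-neighbourhood of $\mathcal K$. Since $V_0=\{0\}$, Proposition 2 and dominated convergence give $\Phi(t)\downarrow\Phi>-\infty$ as $t\downarrow0$. Comparison with a ball gives $\Phi(t)\le\text{const}+D\log(1+t)$.

With $b$ and $\tau$ as in Section 6.5, (P1) and (P3) give

$$\sup_{\Theta\in\mathcal P}\Psi(A\Theta+\kappa N)\le D\log A+\mathbb E\,\Phi(\kappa b\tau/A)+\mu_1\mathrm H(\tau)=D\log A+\Phi+o(1).$$

The upper bound of Theorem 2 completes the proof. ∎
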